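# Minimax Regret for Online Clustering of Bandits with Misspecified User Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits (CB) accelerates contextual linear bandits by sharing feedback among users with common preferences. Consider $u$ users in $m$ unknown clusters, features in $\mathbb R^d$, and mean rewards within $\epsilon_*$ of linear. Wang et al. (2023) proved a regret bound of $O(\epsilon_*T\sqrt{md\log T}+d\sqrt{mT}\log T)$, assuming separated clusters, diverse arms and a known $\epsilon_*$. We give an algorithm that needs none of these three conditions and has regret
$$\tilde O\Big(\sqrt{T\min\{ud,\ m(u+d\sqrt u)\}}+\epsilon_*T\sqrt d\Big).$$
We prove a lower bound that matches this up to logarithmic factors when $m,d\ge3$ and the arm sets are polynomially large. In particular, the misspecification cost does not grow with $m$, while discovering the clusters has an unavoidable cost that grows as $u^{1/4}$. For separated clusters and diverse arms, we also reduce the leading terms to $\tilde O(\sqrt{mdT}+\epsilon_*T\sqrt d)$ and lower the best known cost of identifying the clusters.

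## 1 Introduction

In a contextual linear bandit, an agent repeatedly chooses an arm whose mean reward is linear in its features. When there are many users, learning a separate model for each is wasteful. CB algorithms [2] avoid this waste by pooling the feedback of users who appear to have the same preferences.

Real rewards are rarely exactly linear. Wang et al. [1] therefore introduced clustering of bandits with misspecified user models (CBMUM), in which every mean reward may deviate from linearity by $\epsilon_*$. Their main theorem bounds the regret of their algorithm RCLUMB by
$$O\Big(u\Big(\frac{d}{\tilde\lambda_x(\gamma_1-\zeta)^2}+\frac1{\tilde\lambda_x^2}\Big)\log T+\frac{\tilde u}{u}\frac{\epsilon_*T\sqrt d}{\tilde\lambda_x^{3/2}}+\epsilon_*T\sqrt{md\log T}+d\sqrt{mT}\log T\Big).\tag{1}$$
Here $\gamma_1-\zeta$ measures cluster separation, $\tilde u$ counts the users in poorly separated clusters, and $\tilde\lambda_x$ measures arm diversity.

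This leaves two difficulties. First, (1) becomes vacuous as the separation or the diversity vanishes, and $\tilde\lambda_x$ can be exponentially small in the number of arms [3]. For large arm sets, the best bound we know of that is free of these quantities is $\tilde O(\sqrt{udT}+\epsilon_*T\sqrt d)$, which is attained without any collaboration. Second, the optimal rate is unknown. Wang et al. ask for a sharper lower bound and for an algorithm that adapts to $\epsilon_*$.

### 1.1 Our Contributions

Let $C$ bound the number of arms per round, and let $\tilde O$ hide powers of $\iota=\log(3udCT)$. Define
$$\Lambda=\min\{ud,\ m(u+d\sqrt u)\}.$$

**A Gap-free Upper Bound.** We obtain regret $\tilde O(\sqrt{\Lambda T}+\epsilon_*T\sqrt d)$ without separation, diversity or knowledge of $\epsilon_*$ (Theorem 5.1).

**A Matching Lower Bound.** For large arm sets, the dependence on each of $u,m,d,\epsilon_*$ and $T$ is optimal up to logarithmic factors (Theorem 5.2).

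**A Better Bound under Separation.** With a gap $\gamma$ and a minimum eigenvalue $\lambda_x$, we obtain the last row of the table below (Theorem 5.3).

| Result | Needs gap and diversity | Regret, up to logarithms |
|---|---|---|
| One copy of [5] per user | no | $\sqrt{udT}+\epsilon_*T\sqrt d$ |
| **Theorem 5.1** | no | $\sqrt{\Lambda T}+\epsilon_*T\sqrt d$ |
| RCLUMB [1] | yes | Eq. (1) |
| UniCLUB [3] ($\epsilon_*=0$, known gap) | yes | $\frac{ud}{\lambda_x\gamma^2}+d\sqrt{mT}$ |
| **Theorem 5.3** (known gap) | yes | $\frac{u\sqrt d+d}{\lambda_x\gamma^2}+\sqrt{mdT}+\epsilon_*T\sqrt d$ |

These gains are statistical. Unlike RCLUMB, our main algorithm takes an upper bound on the number of clusters as input and uses exhaustive search. Our logarithmic factors are also larger than those in (1).

## 2 Related Work

**Clustering of bandits.** Gentile et al. [2] introduced CB under separation and diversity assumptions. Li et al. [3] weakened the diversity assumption to an eigenvalue bound, but their regret still depends on the gap. Optimal gap-free rates are known for $K$ fixed arms without features. There, Lee et al. [7] proved regret $\tilde O(\sqrt{m^3(u+K)T})$, and Lu and Zhang [8] reached the optimal $\tilde O(\sqrt{m(u+K)T})$. Theorem 5.2 shows that the natural linear analogue $\sqrt{m(u+d)T}$ is unattainable in general.

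**Misspecified linear bandits.** For one user, Lattimore et al. [4] identified the cost $\epsilon_*T\sqrt d$, building on [11]. Takemura et al. [5] obtained $\tilde O(\sqrt{dT}+\epsilon_*T\sqrt d)$ for finitely many arms and unknown $\epsilon_*$.

Foster et al. [6] gave an adaptive reduction to online regression. Combined with exponential weights over clustered models, it yields $\tilde O(\sqrt{udT}+d\sqrt{mT}+\epsilon_*T\sqrt d)$. So existing tools already remove $\sqrt m$ from the misspecification term, but they pay $\sqrt{udT}$. EXP4 [10] over the same models gives $\tilde O(\sqrt{C(u+md)T})+2\epsilon_*T$, which can be better than our bound when $C$ is small.

**Techniques we borrow.** Settling arms in successive layers goes back to [9], and halving the set of unsettled arms is in the spirit of [17]. A small shared menu of arms with a fallback policy appears in [7, 8]. Estimating squared norms by U-statistics is classical [12] and was used to cluster regression tasks in [13]. Our lower bound combines nearly orthogonal arms [4, 11] with the second-moment method for sign mixtures [14].

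## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. For a function $\phi$ of the user, write $\bar\phi=\frac1u\sum_i\phi(i)$.

Let $\Theta_m$ be the set of $u$-tuples of vectors in the unit ball of $\mathbb R^d$ that take at most $m$ distinct values. The unknown preference vectors satisfy $(\theta_1,\dots,\theta_u)\in\Theta_m$. Users with equal vectors form a *cluster*.

In round $t\in[T]$, the agent sees a user $i_t$ and a list $\mathcal A_t$ of between $1$ and $C$ arms, with features $\|x_a\|_2\le1$. It picks $a_t\in\mathcal A_t$ and receives $r_t\in[-1,1]$. Given the past, $r_t$ is drawn from a law determined by $(t,i_t,\mathcal A_t,a_t)$, with mean
$$\mu_{i_t}(a_t)+\epsilon^{i_t,t}_{a_t},\qquad\text{where }\mu_i(a)=x_a^\top\theta_i.$$

**Assumption 3.1 (Arrivals).** The pairs $(i_t,\mathcal A_t)$ are i.i.d. and independent of the past. The user is uniform on $[u]$ and independent of $\mathcal A_t$. The law of $\mathcal A_t$ is arbitrary and unknown.

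**Assumption 3.2 (Bounded deviations).** Each $\epsilon^{i,t}_a$ is a fixed function of $(i,t,\mathcal A_t,a)$, and $|\epsilon_a^{i,t}|\le\epsilon_*$.

The next assumption is used only in Theorem 5.3.

**Assumption 3.3 (Gap and diversity).** Distinct preference vectors are at distance at least $\gamma>0$. Features are drawn independently from a law $\rho$ with $\mathbb E_\rho[xx^\top]\succeq\lambda_xI$, where $\lambda_x>0$.

**Remark 1.** Assumptions 3.1 and 3.2 cover the model of [1] with a fixed or i.i.d. number of arms and deviations that do not react to the history. They also cover approximate clusters. If every $\theta_i$ is within $\epsilon'$ of one of $m$ vectors in the unit ball, replace $\epsilon_*$ by $\epsilon_*+\epsilon'$.

The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}\big(\mu_{i_t}(a)+\epsilon_a^{i_t,t}\big)-\mu_{i_t}(a_t)-\epsilon_{a_t}^{i_t,t}\Big].$$
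It exceeds the *linear regret*, defined using $\mu$ alone, by at most $2\epsilon_*T$.

## 4 Algorithm

Our algorithm is Audited CLUstering of Misspecified Bandits (ACLUMB). It fits a clustered model and then *audits* the fit: for each arm, it estimates the squared prediction error averaged over users. Arms that pass keep their predictions. The others are sampled more often and fitted again.

Set
$$S=\lfloor\log_2C\rfloor+1,\qquad h_s=2^{1-s}C,\qquad N_\ell=2^\ell,$$
and let $J$ be the least odd integer that is at least $8\log(2CT)$. Phase $\ell$ has $S$ layers, and each layer has $J+1$ blocks of $N_\ell$ rounds.

The sets and scores below are functions of an arm list $\mathcal A$. They are computed from stored data whenever a list arrives, and we suppress this argument. Ties are broken by fixed rules.

Phase $\ell$ ends with a *summary*, consisting of:

- certified arms $Q_\ell(i)$, with predictions $f_\ell(i,a)$;
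- widths $\omega_\ell(i)$ and a threshold $\kappa_\ell$;
- a shared menu $Z_\ell\subseteq\mathcal A$ and default arms $b_\ell(i)\in Z_\ell\cap Q_\ell(i)$.

The *advantage* of $a\in Q_\ell(i)$ is
$$\operatorname{adv}_\ell(i,a)=f_\ell(i,a)-f_\ell(i,b_\ell(i))+2\omega_\ell(i).$$

**Algorithm 1: ACLUMB**

*Input:* $m,C,T$.

*Initialization:* $Q_0(i)=\mathcal A$, $f_0=0$, $\omega_0=1$ and $\kappa_0=0$. The menu $Z_0$ holds only the first arm, which is every user's default.

For $\ell=1,2,\dots$, until round $T$, put $N=N_\ell$ and do the following.

1. Set $H_1(i)=\{a\in Q_{\ell-1}(i):\operatorname{adv}_{\ell-1}(i,a)\ge0\}$.
2. For $s=1,\dots,S$, with $h=h_s$:
   - **Prune.** For each arm $a$, let $W_s(a)=\{i:a\in H_s(i),\ a\ne b_{\ell-1}(i)\}$. If $\frac1u\sum_{i\in W_s(a)}\operatorname{adv}_{\ell-1}(i,a)<\kappa_{\ell-1}$, remove $a$ from $H_s(i)$ for all $i\in W_s(a)$. Call the resulting sets $P_s(i)$.
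   - **Play** blocks $\mathcal T_0,\dots,\mathcal T_J$ of $N$ rounds each. In each round, draw a *probe* for every user $i$, independently of $i_t$. Each arm of $P_s(i)$ has probability $1/h$, and otherwise there is no probe. Let $x_{t,i}$ be the probe's feature, or $0$ if there is none. Play the probe of $i_t$ if there is one, and $b_{\ell-1}(i_t)$ otherwise.
   - **Fit** $\hat\theta\in\arg\min_{\vartheta\in\Theta_m}\sum_{t\in\mathcal T_0}(r_t-x_{t,i_t}^\top\vartheta_{i_t})^2$.
   - **Audit** the fit as described below, obtaining covered pairs, flagged arms, $w_s$ and $G_s$.
   - **Certify** every covered pair $(i,a)$ whose arm is not flagged: add $a$ to $Q_\ell(i)$ and set $f_\ell(i,a)=x_a^\top\hat\theta_i$. The other arms of $P_s(i)$ form $H_{s+1}(i)$.
3. Put $w(i)=\max_sw_s(i)$, $G=\sum_sG_s$ and $\tau=\sqrt{mTG/(N\bar w)}$. Set $\omega_\ell(i)=\tau w(i)$ and $\kappa_\ell=G/\tau$.
4. Among the sets $Z$ obtained by adding at most $m$ arms to $Z_{\ell-1}$, let $Z_\ell$ maximize $\sum_i\max_{a\in Z\cap Q_\ell(i)}f_\ell(i,a)$. Let $b_\ell(i)$ attain the inner maximum.

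**The Audit.** For $j\in[J]$, let $V_{i,j}=I+\sum_{t\in\mathcal T_j}x_{t,i}x_{t,i}^\top$. This sum includes the probes that were drawn but not played. Define
$$\psi(i,a)=\frac Nd\max_{j\in[J]}\|x_a\|^2_{V_{i,j}^{-1}},\qquad w_s(i)=1+\frac4h\sum_{a\in P_s(i)}\psi(i,a).$$
A pair $(i,a)$ is *covered* if $a\in P_s(i)$ and $\psi(i,a)\le w_s(i)$. For $t\in\mathcal T_j$, put
$$\alpha_t(i,a)=\mathbb I\{(i,a)\text{ covered}\}\frac{x_a^\top V_{i,j}^{-1}x_{t,i}}{\sqrt{w_s(i)}},\qquad z_t=r_t-x_{t,i_t}^\top\hat\theta_{i_t}.$$
The *score* $\hat K(a)$ is the median over $j\in[J]$ of
$$U_j(a)=u\sum_{\substack{t,t'\in\mathcal T_j\\t\ne t',\ i_t=i_{t'}}}\alpha_t(i_t,a)\,\alpha_{t'}(i_t,a)\,z_tz_{t'}.$$
Flag the $\lfloor h/4\rfloor$ arms of highest score, or all arms if there are fewer. Let $K^*$ be the maximum of $0$ and the unflagged scores. With $\nu=4d\sqrt u/N$, set
$$G_s=\min\{4,\ 4K^*+130\nu\}.$$

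**The Algorithm Is Well Defined.** By the definition of $w_s$, at most $h/4$ arms of $P_s(i)$ are uncovered. At most $h/4$ arms are flagged. Hence $|H_s(i)|\le h_s$ for all $s$, so the probe probabilities sum to at most one. Since $h_{S+1}<1$, the set $H_{S+1}(i)$ is empty. The default arm belongs to $H_1(i)$ and is never pruned, so
$$b_{\ell-1}(i)\in Q_\ell(i).\tag{2}$$
In particular, the maxima in Step 4 are over nonempty sets.

**Grouped Mode.** Given a partition of the users, *grouped mode* treats each part as one user. It runs a separate copy of ACLUMB with $u=m=1$ on each part, restarting with horizons $1,2,4,\dots$.

## 5 Theoretical Analysis

We state the results and the two main lemmas here. Complete proofs are in the Appendix.

**Theorem 5.1 (Gap-free regret bound).** *Let Assumptions 3.1 and 3.2 hold. Run ACLUMB if $m\le\min\{d,\sqrt u\}$, and grouped mode with singleton parts otherwise. This procedure does not use $\epsilon_*$, and*
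$$R(T)=O\Big(\iota^6\big(\sqrt{\Lambda T}+\epsilon_*T\sqrt d\big)\Big),$$
*where the implied constant is absolute.*

**Discussion and Comparison.** For $m\le\min\{d,\sqrt u\}$, the bound has three parts:

- $\sqrt{muT}$ pays for matching users to clusters.
- $u^{1/4}\sqrt{mdT}$ pays for finding arms that only some clusters like.
- $\epsilon_*T\sqrt d$ is the misspecification cost already present with a single user.

If $u\le d^2$, then $\Lambda\le2md^2$. Up to logarithms, the first two terms of (1) then disappear, the third loses its factor $\sqrt m$, and the fourth does not increase. The bound also improves polynomially on $\sqrt{udT}$ whenever $m\ll\min\{d,\sqrt u\}$. For constant $m$ and $u=d^2$, for example, it gives $d\sqrt T$ in place of $d^{3/2}\sqrt T$.

**Theorem 5.2 (Regret lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $3\le m\le u$ and $C\ge10^6d(u+\epsilon_*^2T)$. For every algorithm, some instance satisfying Assumptions 3.1 and 3.2 has*
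$$R(T)\ge c\min\Big\{T,\ \frac{\sqrt{\Lambda T}+\epsilon_*T\sqrt d}{\sqrt{\log C}}\Big\}.$$
*The instance has Bernoulli rewards, and its features are i.i.d. with a full-rank second moment.*

Regret never exceeds $2T$, so the two theorems determine the minimax rate in this range. The gaps of the hard instances shrink with $T$. When the gap is fixed, the polynomial dependence on $u$ can be moved into an additive term.

**Theorem 5.3 (Regret bound under separation).** *Let Assumptions 3.1–3.3 hold, and put $B=(u\sqrt d+d)/(\lambda_x\gamma^2)$. There is an algorithm that is given $\epsilon_*$ and $B$, but not $m$, and has*
$$R(T)=\tilde O\big(B+\sqrt{mdT}+\epsilon_*T\sqrt d\big).$$
*If $B$ is not given, the same bound is attainable with $B^2/d$ in place of $B$.*

Both versions improve the two leading terms of (1), by factors of $\sqrt m$ and $\sqrt d$ respectively.

The proof of Theorem 5.1 uses a weak notion of accuracy, which allows large errors on a few users for each arm. Let $\beta_0=0$ and $\beta_\ell(i)=\epsilon_*\sqrt{d\,w(i)}$, with $w$ taken from phase $\ell$.

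**Definition 5.4 (Valid summary).** Summary $\ell$ is *valid* for $\mathcal A$ if there are numbers $\pi_\ell(i,a)\ge0$ such that $\frac1u\sum_i\pi_\ell(i,a)\le\kappa_\ell$ for every arm $a$, and
$$|f_\ell(i,a)-\mu_i(a)|\le\omega_\ell(i)+\pi_\ell(i,a)+\beta_\ell(i)\quad\text{whenever }a\in Q_\ell(i).$$

Summary $0$ is always valid. Put $D=u+md+d\sqrt u$.

**Lemma 5.5 (Accuracy of the audit).** *Let $\ell\ge1$ be a completed phase, and let $\mathcal A$ be a fresh arm list. Summary $\ell$ is valid for $\mathcal A$ with probability at least $1-S/T$. Moreover,*
$$\mathbb E\bar w=O(\iota^2),\qquad\mathbb EG=O\big(\iota^3(D/N_\ell+\epsilon_*^2)\big).$$

One user's data estimate that user's error at an arm with variance about $ud/N$. Averaging squared errors over users gains a factor $\sqrt u$, which explains the term $d\sqrt u$ in $D$.

**Lemma 5.6 (Regret of one round).** *Suppose summaries $0,\dots,\ell$ are valid for $\mathcal A$, and let $k=m(\ell+2)$. In any layer of phase $\ell+1$, the linear regret on $\mathcal A$, averaged over the user and the probe, is at most*
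$$6\bar\omega_\ell+\sum_{l=0}^{\ell}\big(3k\kappa_l+4\bar\beta_l\big).$$

The per-arm error $\kappa_l$ is paid only on menu arms and on arms that are optimal for some cluster. The term $\bar\beta_l$ is not multiplied by $k$, which is why no term $\epsilon_*\sqrt{md}$ appears. Summing Lemma 5.6 over rounds gives Theorem 5.1.

## 6 Conclusion

For large arm sets and $m,d\ge3$, the minimax regret of CBMUM is $\min\{T,\sqrt{\Lambda T}+\epsilon_*T\sqrt d\}$ up to logarithmic factors, and knowledge of $\epsilon_*$ is unnecessary. Three questions remain: (1) whether this rate is attainable in polynomial time, (2) what the optimal rate is for small $C$, and (3) whether it persists under adversarial arrivals.

## References

[1] Z. Wang, J. Xie, X. Liu, S. Li, J. C. S. Lui. Online clustering of bandits with misspecified user models. NeurIPS, 2023. arXiv:2310.02717.

[2] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.

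[3] Z. Li, M. Liu, X. Dai, J. C. S. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. ICLR, 2025.

[4] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[5] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.

[6] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[7] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.

[8] C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

[9] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

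[10] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[11] S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[12] S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist., 2010.

[13] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[14] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[16] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[17] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

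# Appendix

## A Proof of Theorem 5.1

At most $L=\lfloor\log_2T\rfloor$ phases are completed. The list $\mathcal A_t$ is independent of all phases completed before round $t$. By Lemma 5.5, their summaries are all valid for $\mathcal A_t$ except with probability $LS/T$.

Phase $\ell+1$ has at most $2S(J+1)N_\ell$ rounds. Lemma 5.6 therefore gives
$$R(T)\le2\epsilon_*T+2LS+12S(J+1)\sum_{\ell}N_\ell\,\mathbb E\bar\omega_\ell+T\sum_\ell\big(3m(L+2)\mathbb E\kappa_\ell+4\mathbb E\bar\beta_\ell\big),$$
where $\ell$ ranges over $0$ and the completed phases.

The term $\ell=0$ contributes $O(\iota^2)$. For $\ell\ge1$, Step 3, Cauchy–Schwarz and Lemma 5.5 give
$$N_\ell\,\mathbb E\bar\omega_\ell=mT\,\mathbb E\kappa_\ell=\sqrt{mT}\ \mathbb E\sqrt{N_\ell G\bar w}=O\big(\iota^{5/2}(\sqrt{mDT}+\epsilon_*T\sqrt m)\big).$$
Also $\mathbb E\bar\beta_\ell\le\epsilon_*\sqrt{d\,\mathbb E\bar w}=O(\iota\epsilon_*\sqrt d)$. Thus, for all parameter values, ACLUMB satisfies
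$$R(T)=O\big(\iota^6(\sqrt{mDT}+\epsilon_*T\sqrt{m+d})\big).\tag{3}$$

Next consider grouped mode with $n$ parts, each contained in a cluster. Condition on which part arrives in each round. The rounds of one part then form a one-user instance, whose reward laws are mixtures over the members of that part.

Apply (3) with $u=m=1$ to each restart. An unfinished run can be extended, since regret is nonnegative in every round. Summing over restarts, and then over parts by Cauchy–Schwarz, gives
$$R(T)=O\big(\iota^6(\sqrt{ndT}+\epsilon_*T\sqrt d)\big).\tag{4}$$

If $m\le\min\{d,\sqrt u\}$, then $mD\le2m(u+d\sqrt u)\le4\Lambda$ and $m+d\le2d$, so (3) proves the theorem. Otherwise $\Lambda=ud$, and (4) with $n=u$ proves it. ∎

## B Proof of Theorem 5.2

Items have features $(1,v)/\sqrt2$ with $v\in\mathbb R^{d-1}$ and $\|v\|\le1$. Preference vectors have the form $(1,\phi)/\sqrt2$ with $\|\phi\|\le1/2$, so the linear reward is $(1+v^\top\phi)/2$. Rewards are Bernoulli. Each arm list consists of $C$ independent uniform draws from the items.

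We draw the instance at random and bound the average regret. We use Pinsker's inequality and the fact that
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1\pm\Delta}2)\big)\le\Delta^2\qquad\text{for }0\le\Delta\le\tfrac12.$$

### B.1 Matching users to clusters

Use the $d$ items $v\in\{0,e_1,\dots,e_{d-1}\}$. Each is offered with probability at least $0.99$ in each round. Let $n=\min\{m,d-1\}\ge2$ and $\Delta=\min\{\frac12,\frac14\sqrt{un/T}\}$. Each user independently receives $\phi=\Delta e_k$, with $k$ uniform on $[n]$.

Fix a user $i$ and condition on the other users' vectors. Let $\mathbb P_k$ be the law of the interaction when user $i$ has $\phi=\Delta e_k$, and $\mathbb P_0$ the law when it has $\phi=0$. By the chain rule, $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\Delta^2T/u$. Since $i_t$ is independent of the past,
$$\frac1n\sum_k\mathbb P_k(\text{item }e_k\text{ is played at }t\mid i_t=i)\le\frac1n+\Delta\sqrt{\frac T{2un}}\le\frac34.$$
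The regret is thus at least $0.24\,T\Delta/2$, which is
$$\Omega\big(\min\{T,\sqrt{uT\min\{m,d\}}\}\big).\tag{5}$$

### B.2 Hiding an item

Let $\chi=2\sqrt{\log C/(d-1)}$. Two independent uniform unit vectors in $\mathbb R^{d-1}$ satisfy $|v^\top v'|>\chi$ with probability at most $2e^{-(d-1)\chi^2/2}$ [16, Lemma 2.2]. By a union bound, there are distinct unit vectors $v_1,\dots,v_C$ with $|v_a^\top v_b|\le\chi$ for all $a\neq b$. We may also require their features to span $\mathbb R^d$, since this holds almost surely.

Use these items from now on. Each is offered with probability at least $1/2$ in each round. Let $n_0=100T/C$, and let $F_k$ be the event that item $k$ is played at most $n_0$ times.

**Lemma B.1.** *Let $\Delta\le1/2$ and $10^6T\Delta^2\le C$. For $k\in[C]$, let $\mathbb P_k$ be the law of the interaction with a possibly random instance. Let $\mathbb P'_k$ be the law after the mean of item $k$ is changed, for some users, from $(1\pm\Delta)/2$ to $1/2$. If a single law $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P'_k)\le10^{-4}$ for all $k$, then*
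$$\frac1C\sum_k\mathbb P_k(F_k^c)\le0.03.$$

*Proof.* At most $C/100$ items are played more than $n_0$ times, so $\frac1C\sum_k\mathbb P_0(F_k^c)\le0.01$. Passing from $\mathbb P_0$ to $\mathbb P'_k$ adds at most $0.01$.

Now condition on the instance and stop the interaction as soon as $F_k$ is decided. At most $n_0$ rewards of item $k$ have then been seen. The divergence of the stopped $\mathbb P'_k$ from the stopped $\mathbb P_k$ is therefore at most $n_0\Delta^2\le10^{-4}$. So passing to $\mathbb P_k$ adds at most another $0.01$. ∎

### B.3 Misspecification

This part follows [4]. Let $\Delta=\min\{\frac12,2\epsilon_*/\chi\}$, so that $T\Delta^2\le d\epsilon_*^2T$. Draw $k$ uniformly from $[C]$. Give all users $\phi=\Delta v_k$, and give each item $a\ne k$ the deviation $-\Delta v_a^\top v_k/2$.

Item $k$ then has mean $(1+\Delta)/2$, and every other item has mean $1/2$. Lemma B.1 applies with $\mathbb P'_k=\mathbb P_0$. The regret is at least $\frac\Delta2(T/2-n_0-0.03T)$, which is
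$$\Omega\big(\min\{T,\epsilon_*T\sqrt{d/\log C}\}\big).\tag{6}$$

### B.4 Hidden clusters

We show that, even with no deviations, the regret is
$$\Omega\Big(\min\Big\{T,\sqrt{dT\min\{u,m\sqrt u\}/\log C}\Big\}\Big).\tag{7}$$
If $T<u$ or $\chi>1/2$, this follows from (5). Assume otherwise, and put
$$q=\Big\lfloor\frac{m-1}2\Big\rfloor\ge\frac m4,\qquad\Delta^2=\min\Big\{\frac14,\ \frac{\min\{u,q\sqrt u\}}{100\,T\chi^2}\Big\}.$$
Then $T\Delta^2\le ud$.

Draw $k_1,\dots,k_q$ independently and uniformly from $[C]$. Independently, each user is *null* ($\phi=0$) with probability $1/2$. Otherwise the user has a uniformly chosen type $(j,\pm)$ with $j\in[q]$, and $\phi=\pm\Delta v_{k_j}$. There are at most $m$ clusters.

**The item $k_j$ is rarely found.** Fix $j$. Condition on $k_{j'}$ and on the sets of users of type $(j',+)$ and $(j',-)$, for all $j'\ne j$. Call the remaining users *hidden*. Each is independently non-null with probability $p=1/(q+1)\le1/2$, with a uniform sign.

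Let $\mathbb P_k$ be the law given $k_j=k$. Let $\mathbb P'_k$ set the mean of item $k$ to $1/2$ for hidden users. Let $\mathbb P_0$ make all hidden users null. This last law does not depend on $k$.

Put $\sigma_t=2r_t-1$ and $\delta_t=\Delta v_{a_t}^\top v_k\,\mathbb I\{a_t\ne k\}$, so that $|\delta_t|\le\Delta\chi$. For a hidden user $i$, define
$$L^\pm_{i,t}=\prod_{t'\le t:\ i_{t'}=i}(1\pm\delta_{t'}\sigma_{t'}),\qquad E_{i,t}=\frac{L^+_{i,t}+L^-_{i,t}}2,\qquad O_{i,t}=\frac{L^+_{i,t}-L^-_{i,t}}2.$$
Averaging over the independent types gives
$$\frac{d\mathbb P'_k}{d\mathbb P_0}=\prod_{i\text{ hidden}}\big(1+p(E_{i,T}-1)\big).$$

When $i_t=i$, the pair $(E,O)$ becomes $(E+\delta_t\sigma_tO,\ O+\delta_t\sigma_tE)$. This happens with conditional probability $1/u$, and under $\mathbb P_0$ the sign $\sigma_t$ is then fair. Hence $\mathbb E_0E_{i,T}=1$. Moreover, with $y=T\Delta^2\chi^2/u$,
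$$\mathbb E_0E_{i,t}^2\le\mathbb E_0E_{i,t-1}^2+\frac yT\mathbb E_0O_{i,t-1}^2,\qquad\mathbb E_0O_{i,t}^2\le\mathbb E_0O_{i,t-1}^2+\frac yT\mathbb E_0E_{i,t-1}^2.$$
Note that $y\le\frac1{100}\min\{1,q/\sqrt u\}$. Starting from $(E,O)=(1,0)$, the recursion gives
$$\mathbb E_0E_{i,T}^2\le\sum_{r\ge0}\binom T{2r}\Big(\frac yT\Big)^{2r}\le\cosh y\le1+y^2.$$
Since $p(E_{i,T}-1)\ge-1/2$, and $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P'_k)\le up^2y^2\le10^{-4}.$$
Applying Lemma B.1 and removing the conditioning gives $\mathbb P(F_{k_j}^c)\le0.03$.

**The resulting regret.** Let $X$ count the rounds in which the user has type $(j,+)$ and item $k_j$ is offered. Since $T\ge u\ge2q$, we have $\mathbb EX\ge T/(8q)\ge1/4$. Two distinct rounds have the same user with probability $1/u$, so
$$\mathbb EX^2\le\mathbb EX+(1+4q/u)(\mathbb EX)^2\le7(\mathbb EX)^2.$$
By Cauchy–Schwarz,
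$$\mathbb E[X\,\mathbb I\{F_{k_j}\}]\ge(1-\sqrt{0.21})\,\mathbb EX\ge\mathbb EX/2.$$
Also $n_0\le\mathbb EX/4$. Thus, in expectation, item $k_j$ is missed in at least $T/(32q)$ of these rounds. Each miss costs at least $\Delta(1-\chi)/2\ge\Delta/4$. The rounds for different $j$ are disjoint, so the regret is at least $\Delta T/128$. This proves (7).

Finally, $\max\{u\min\{m,d\},\ d\min\{u,m\sqrt u\}\}\ge\Lambda/2$. Taking the largest of (5), (6) and (7) proves the theorem. ∎

## C Proof of Theorem 5.3

If $\epsilon_*^2T\ge u$, use grouped mode with singleton parts. By (4), its regret is $\tilde O(\epsilon_*T\sqrt d)$. Assume from now on that $\epsilon_*^2T<u$.

Fix an integer $N\ge1400B$, and let $J'$ be the least odd integer that is at least $32\log(2u^2T)$. Play the first arm for $J'$ blocks of $N$ rounds, at a cost of at most $2J'N$. We may assume $J'N<T$. Then $\nu:=4(u\sqrt d+d)/N$ satisfies
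$$4\epsilon_*^2\le\nu\le\lambda_x\gamma^2/350.$$

Fix a block and two users $i\ne i'$. Let $X$ be the matrix whose rows are the played features $x_t$, and let $M$ be the square root of the pseudo-inverse of $X^\top X$. Define
$$Y_t=\frac u{\sqrt N}\big(\mathbb I\{i_t=i\}-\mathbb I\{i_t=i'\}\big)r_tMx_t,\qquad U=\sum_{t\ne t'}Y_t^\top Y_{t'}.$$
Given the arm lists, the $Y_t$ are independent, with
$$\sum_t\mathbb E[Y_tY_t^\top]\preceq\frac{2u}NI,\qquad\sum_t\|\mathbb EY_t\|^2\le\frac{4d}N.$$
So Lemma F.1 applies. For $y=\sum_t\mathbb EY_t$, we have
$$\|y\|=N^{-1/2}\,\|X(\theta_i-\theta_{i'})+\Pi e\|,$$
where $\Pi$ is the projection onto the column space of $X$ and $\|e\|_\infty\le2\epsilon_*$.

*Same cluster.* Here $\|y\|^2\le\nu$, so $U\le34\nu$ with probability at least $3/4$.

*Different clusters.* The variables $(x_t^\top(\theta_i-\theta_{i'}))^2$ are i.i.d. in $[0,4]$, with mean at least $\lambda_x\gamma^2$. By Chebyshev's inequality, their average is at least $\lambda_x\gamma^2/2$, except with probability $16/(N\lambda_x\gamma^2)\le1/8$. When this holds, $\|y\|\ge(\sqrt{175}-1)\sqrt\nu\ge12\sqrt\nu$. Hence $U\ge40\nu$ with probability at least $5/8$.

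Link $i$ and $i'$ when the median of $U$ over the blocks is at most $34\nu$. By Hoeffding's inequality and a union bound, the connected components are exactly the clusters, except with probability $u^2e^{-J'/32}\le1/T$. Run grouped mode on the components. By (4), the total regret is
$$\tilde O\big(N+\sqrt{mdT}+\epsilon_*T\sqrt d\big).$$

If $B$ is given, take $N=\lceil1400B\rceil$. Otherwise take $N=\lceil\sqrt{dT}\rceil$. Then either $N\ge1400B$ and the argument applies, or $R(T)\le2T=O(B^2/d)$. ∎

## D Proof of the Key Lemma 5.5

Fix a layer $s$ and condition on everything before it. The playing rule is then fixed throughout the layer. Put $\delta_i=\theta_i-\hat\theta_i$, so that $\|\delta_i\|\le2$.

**1. The weights.** A probe for user $i$ on the fresh list $\mathcal A$ has the same feature law as each $x_{t,i}$, and is independent of the layer's data. The sum $\frac1h\sum_{a\in P_s(i)}$ is an expectation over this probe. Lemma F.3(a) thus gives $\mathbb Ew_s(i)\le1+8J$. Hence $\mathbb E\bar w\le S(1+8J)=O(\iota^2)$.

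**2. What the scores estimate.** Condition also on $\mathcal A$, on block $\mathcal T_0$, and on all arm lists and probes in the other blocks. The pairs $(i_t,r_t)$ in those blocks remain independent, and each $i_t$ remains uniform.

Let $\epsilon_{t,i}$ be the deviation of user $i$'s probe in round $t$, or $0$ if there is none. Define
$$g_j(i,a)=\sum_{t\in\mathcal T_j}\alpha_t(i,a)\big(x_{t,i}^\top\delta_i+\epsilon_{t,i}\big),\qquad K_j(a)=\frac1u\sum_ig_j(i,a)^2.$$
A covered pair satisfies
$$\|x_a\|^2_{V_{i,j}^{-1}}\le w_s(i)\,d/N.\tag{8}$$
Consequently $\sum_{t\in\mathcal T_j}\alpha_t(i,a)^2\le d/N$ for every pair.

Let $Y_t=\sqrt u\,\alpha_t(i_t,a)z_te_{i_t}\in\mathbb R^u$ for $t\in\mathcal T_j$. Then $U_j(a)=\sum_{t\ne t'}Y_t^\top Y_{t'}$ and $\|\sum_t\mathbb EY_t\|^2=K_j(a)$. Since $|z_t|\le2$,
$$\sum_t\mathbb E[Y_tY_t^\top]\preceq\frac{4d}NI=\frac\nu{\sqrt u}I,\qquad\sum_t\|\mathbb EY_t\|^2\le\frac{4d}N\le\nu.$$
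By Lemma F.1, each block independently satisfies
$$|U_j(a)-K_j(a)|\le K_j(a)/2+32\nu$$
with probability at least $3/4$.

Let $\mathcal E_s$ be the event that, for every $a\in\mathcal A$, more than half of the blocks satisfy this inequality. Hoeffding's inequality gives $\mathbb P(\mathcal E_s^c)\le Ce^{-J/8}\le1/T$. On $\mathcal E_s$, one such block lies at or above the median and one lies at or below it. Therefore
$$\hat K(a)\le\frac32\sum_jK_j(a)+32\nu,\qquad\min_jK_j(a)\le2\hat K(a)+64\nu.\tag{9}$$

**3. Relation to the prediction error.** Let $\xi_{i,j}=V_{i,j}^{-1}\sum_{t\in\mathcal T_j}x_{t,i}\epsilon_{t,i}$. Every matrix $X$ satisfies $X(I+X^\top X)^{-1}X^\top\preceq I$, so $\|\xi_{i,j}\|_{V_{i,j}}^2\le N\epsilon_*^2$. For a covered pair,
$$\sqrt{w_s(i)}\,g_j(i,a)=x_a^\top\delta_i-x_a^\top V_{i,j}^{-1}\delta_i+x_a^\top\xi_{i,j}.$$
Using (8), Cauchy–Schwarz, $V_{i,j}\succeq I$ and $w_s\ge1$, we obtain
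$$|x_a^\top\delta_i|\le\sqrt{w_s(i)}\,\big(|g_j(i,a)|+2\sqrt{d/N}+\epsilon_*\sqrt d\big),\tag{10}$$
$$|g_j(i,a)|\le|x_a^\top\delta_i|+2\sqrt{d/N}+|x_a^\top\xi_{i,j}|.\tag{11}$$

**4. The size of $G$.** If an arm is unflagged, then more than $h/4$ arms, including itself, have at least its score. On $\mathcal E_s$, the first inequality in (9) therefore gives
$$K^*\le32\nu+\frac6h\sum_j\sum_aK_j(a).$$
Now average over the layer's data and over $\mathcal A$. Square (11), and read $\frac1h\sum_{a\in P_s(i)}$ as an expectation over a fresh probe. Lemmas F.2 and F.3(b) bound the first and last terms, so
$$\mathbb E\,\frac1h\sum_aK_j(a)=O\Big(\iota\Big(\frac{u+md}N+\epsilon_*^2\Big)\Big).$$
Outside $\mathcal E_s$, use $G_s\le4$. Summing over $j$ and $s$ gives $\mathbb EG=O(\iota^3(D/N+\epsilon_*^2))$.

**5. Validity.** Suppose all the events $\mathcal E_s$ hold, which has probability at least $1-S/T$. For a pair certified in layer $s$, put
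$$e_s(i,a)=\big(|x_a^\top\delta_i|/\sqrt{w_s(i)}-\epsilon_*\sqrt d\big)_+\le2.$$
Put $e_s(i,a)=0$ for all other pairs. For an unflagged arm, use in (10) the block that minimizes $K_j(a)$. By (9),
$$\frac1u\sum_ie_s(i,a)^2\le2\min_jK_j(a)+\frac{8d}N\le4K^*+130\nu.$$
The left side is also at most $4$, and it vanishes for flagged arms. So it is at most $G_s$ for every arm.

Set $\pi_\ell(i,a)=\sum_se_s(i,a)^2/\tau$. Then $\frac1u\sum_i\pi_\ell(i,a)\le G/\tau=\kappa_\ell$. A pair certified in layer $s$ satisfies
$$|f_\ell(i,a)-\mu_i(a)|\le\sqrt{w(i)}\,e_s(i,a)+\beta_\ell(i)\le\tau w(i)+\pi_\ell(i,a)+\beta_\ell(i).$$
This is the condition of Definition 5.4. ∎

## E Proof of Lemma 5.6

Let $a_i^*$ be the first maximizer of $\mu_i$ in $\mathcal A$, and let $Z^*=\{a_i^*:i\in[u]\}$. Then $|Z^*|\le m$ and $|Z^*\cup Z_\ell|\le k$. For every $l\le\ell$ and every map $c:[u]\to Z^*\cup Z_\ell$, validity gives
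$$\frac1u\sum_i\pi_l(i,c(i))\le k\kappa_l.\tag{12}$$
For $a\in Q_l(i)$, validity also gives
$$\mu_i(a)-\mu_i(b_l(i))\le\operatorname{adv}_l(i,a)+\pi_l(i,a)+\pi_l(i,b_l(i))+2\beta_l(i),\tag{13}$$
$$\mu_i(b_l(i))-\mu_i(a)\le-\operatorname{adv}_l(i,a)+4\omega_l(i)+\pi_l(i,a)+\pi_l(i,b_l(i))+2\beta_l(i).\tag{14}$$

The optimal arm may be discarded, so we track a replacement. Put $c_0(i)=a_i^*$. For $l<\ell$, let $c_{l+1}(i)=c_l(i)$ if that arm is in $Q_{l+1}(i)$, and let $c_{l+1}(i)=b_l(i)$ otherwise. By (2),
$$c_{l+1}(i)\in Q_{l+1}(i)\cap(Z^*\cup Z_l).$$

**1. Loss from discarded arms.** If $c_l(i)$ is replaced, then either its advantage is negative or it was pruned in phase $l+1$. Each arm is removed by pruning in at most one layer of that phase. The advantages of the affected users are then nonnegative and sum to less than $u\kappa_l$. Since $c_l$ takes at most $k$ values, (12) and (13) yield
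$$\frac1u\sum_i\big[\mu_i(c_l(i))-\mu_i(c_{l+1}(i))\big]\le3k\kappa_l+2\bar\beta_l.$$

**2. Loss of the default arm.** For $\ell\ge1$, the set $Z_{\ell-1}\cup Z^*$ is feasible in Step 4 and contains every $c_\ell(i)$. Hence
$$\frac1u\sum_i\operatorname{adv}_\ell(i,c_\ell(i))\le2\bar\omega_\ell.$$
This also holds for $\ell=0$, because $f_0=0$. By (12) and (13),
$$\frac1u\sum_i\big[\mu_i(c_\ell(i))-\mu_i(b_\ell(i))\big]\le2\bar\omega_\ell+2k\kappa_\ell+2\bar\beta_\ell.$$

**3. Loss from probing.** Every arm that survives pruning in layer $s$ satisfies
$$\frac1u\sum_{i\in W_s(a)}\big[\pi_\ell(i,a)-\operatorname{adv}_\ell(i,a)\big]\le\kappa_\ell-\kappa_\ell=0.$$
Sum (14) over the non-default probes. This inequality cancels the terms $\pi_\ell(i,a)-\operatorname{adv}_\ell(i,a)$. Using $|P_s(i)|\le h_s$ and (12) for the remaining terms gives
$$\frac1u\sum_i\frac1{h_s}\sum_{a\in P_s(i)}\big[\mu_i(b_\ell(i))-\mu_i(a)\big]\le4\bar\omega_\ell+k\kappa_\ell+2\bar\beta_\ell.$$

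Adding the first bound over $l<\ell$ to the other two proves the lemma. ∎

## F Technical Lemmas and Their Proofs

**Lemma F.1.** *Let $Y_1,\dots,Y_N\in\mathbb R^n$ be independent, with means $y_t$, and put $y=\sum_ty_t$. Suppose that $\sum_t\mathbb E[Y_tY_t^\top]\preceq(\nu/\sqrt n)I$ and $\sum_t\|y_t\|^2\le\nu$. Then, with probability at least $3/4$, the statistic $U=\sum_{t\ne t'}Y_t^\top Y_{t'}$ satisfies*
$$|U-\|y\|^2|\le\|y\|^2/2+32\nu.$$

*Proof.* Let $\xi_t=Y_t-y_t$ have covariance $\Sigma_t$, so that $\sum_t\Sigma_t\preceq(\nu/\sqrt n)I$. Then
$$U-\|y\|^2=-\sum_t\|y_t\|^2+2\sum_t\xi_t^\top(y-y_t)+\sum_{t\ne t'}\xi_t^\top\xi_{t'}.$$
The last two terms are centered and uncorrelated. The first of them has variance
$$4\sum_t\|y-y_t\|^2_{\Sigma_t}\le8\nu\|y\|^2+8\nu^2.$$
The second has variance at most $2\operatorname{tr}[(\sum_t\Sigma_t)^2]\le2\nu^2$. Thus
$$\mathbb E(U-\|y\|^2)^2\le8\nu\|y\|^2+11\nu^2\le\tfrac14\big(\|y\|^2/2+32\nu\big)^2.$$
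Markov's inequality completes the proof. ∎

**Lemma F.2.** *Condition on the history before a layer. Let $\mathcal L(\vartheta)=\frac1u\sum_i\mathbb E(x_i^\top(\vartheta_i-\theta_i))^2$, where $x_i$ is the feature of a fresh probe for user $i$. Then*
$$\mathbb E\mathcal L(\hat\theta)\le8\epsilon_*^2+\frac{256(u\log m+md\log(3T))+20}N.$$

*Proof.* Let $\mathcal F\subseteq\Theta_m$ consist of the tuples with entries in a fixed $1/T$-net of the unit ball, of size at most $(3T)^d$. Then $\log|\mathcal F|\le u\log m+md\log(3T)$.

For fixed $\vartheta$ and $t\in\mathcal T_0$, the variables
$$X_t(\vartheta)=(r_t-x_{t,i_t}^\top\vartheta_{i_t})^2-(r_t-x_{t,i_t}^\top\theta_{i_t})^2$$
are independent. With $\mathcal L=\mathcal L(\vartheta)$, they satisfy
$$|X_t|\le4,\qquad\mathbb EX_t^2\le16\mathcal L,\qquad\mathbb EX_t\ge\mathcal L-2\epsilon_*\sqrt{\mathcal L}\ge\mathcal L/2-2\epsilon_*^2.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-X_t/64}\le e^{-(\mathcal L/4-2\epsilon_*^2)/64}$. Multiply over $t$, sum over $\mathcal F$ and apply Jensen's inequality:
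$$\mathbb E\max_{\vartheta\in\mathcal F}\Big[N\big(\mathcal L(\vartheta)/4-2\epsilon_*^2\big)-\sum_tX_t(\vartheta)\Big]\le64\log|\mathcal F|.$$
The least-squares fit satisfies $\sum_tX_t(\hat\theta)\le0$. Rounding $\hat\theta$ to $\mathcal F$ changes $\mathcal L$ and each $X_t$ by at most $4/T\le4/N$. Substituting the rounded tuple gives the claim. ∎

**Lemma F.3.** *Let $x,x_1,\dots,x_N$ be i.i.d. in the unit ball of $\mathbb R^d$, and let $V=I+\sum_tx_tx_t^\top$.*

*(a) We have $\mathbb E\|x\|^2_{V^{-1}}\le2d/N$.*

*(b) If $x$ is independent of $(\xi,x_1,\dots,x_N)$ and $\|\xi\|_V^2\le N\epsilon_*^2$, then $\mathbb E(x^\top\xi)^2\le2(1+\log(1+d))\epsilon_*^2$.*

*Proof.* (a) Let $q=\|x\|^2_{V^{-1}}\le1$. The Sherman–Morrison formula gives
$$\|x\|^2_{(V+xx^\top)^{-1}}=\frac q{1+q}\ge\frac q2.$$
The squared norms of all $N+1$ vectors with respect to $(V+xx^\top)^{-1}$ are exchangeable and sum to at most $d$. The claim follows.

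(b) We use [15, Lemma 3.4]: independent bounded symmetric random matrices $M_t$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tM_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{M_t}\Big).$$
Let $\Sigma=\mathbb E[xx^\top]$. Take $M_0=N\Sigma/2$ and $M_t=-x_tx_t^\top$ for $t\ge1$. Since $e^{-z}\le1-z/2$ on $[0,1]$ and $\log z\le z-1$, we have $\log\mathbb Ee^{M_t}\preceq-\Sigma/2$ for $t\geq1$. The right side above is therefore at most $d$.

Let $\Xi$ be the positive part of the largest eigenvalue of $\sum_{t\ge0}M_t$. Then $\mathbb Ee^\Xi\le1+d$, so $\mathbb E\Xi\le\log(1+d)$. Finally, $N\Sigma/2\preceq(1+\Xi)V$, which gives $\xi^\top\Sigma\xi\le2(1+\Xi)\epsilon_*^2$. Taking expectations completes the proof. ∎
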